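# Nonlinear least squares can overcome the critical threshold in respondent-driven sampling without replacement from sparse blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Respondent-driven sampling (RDS) enrolls each person at most once, and it often enrolls a large share of a population of unknown size. Roch and Rohe showed that generalized least squares (GLS) has variance $O(n^{-1})$ even past the critical threshold, but for sampling with replacement and a known covariance matrix. Here we obtain the same rate without replacement. The social network is a random graph with prescribed degrees, between two and a constant, and with boundedly many communities that need not be observed. Recruitment starts from boundedly many seeds, proceeds in synchronous waves, and is supercritical and mixing. It may depend in an unknown way on traits that participants report, provided that every eligible contact has a chance of referral that is bounded below.

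Under this model we construct a nonlinear GLS estimator of prevalence. On the event that the study reaches its target size $n$, its mean squared error is $O(n^{-1})$, uniformly over all population sizes $N\ge n$. This rate is minimax optimal. The estimator is not given $N$, the communities or the recruitment rule, and none of these is assumed to be identifiable. The same criterion gives a confidence interval of length $O(n^{-1/2})$. The proof replaces the Vandermonde system of Roch and Rohe by an ideal of holomorphic functions. The constants in these rates are not explicit, and no efficient algorithm is claimed.

## 1 Introduction

Respondent-driven sampling estimates the prevalence of a trait, such as HIV infection, in a population that has no sampling frame [Hec97]. A few seeds pass coupons to their contacts, who enroll and pass on coupons in turn. Three sources of error have long been recognized [GH10]. Communities in the network make the sample remember its seeds. Sampling without replacement uses up well-connected people first. Finally, participants do not recruit uniformly at random.

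The first source is well understood under a Markov model that samples with replacement. Suppose that participants refer $m$ contacts and that the chain has second eigenvalue $\lambda$. The standard estimators then lose the $n^{-1}$ rate when $m\lambda^2>1$ [Roh19]. Roch and Rohe [RR18] proved that GLS restores this rate on binary trees when the covariance is known. Yan, Hanlon, Roch and Rohe [YHRR20] proved a central limit theorem for GLS with two blocks. Zhang, Rohe and Roch [ZRR18] gave a feasible estimator with error $O(\sqrt{\log n/n})$ on dense blockmodels with observed blocks. All of these results concern sampling with replacement. The simulations in [RR18], like studies in the field, sample without replacement from sparse networks, and they enroll up to half of the population.

A second line of work models the depletion of the population [Gil11, GH15, Fel19, Fel26a]. Its finite population corrections take $N$ as an input, account at most for observed groups, and are assessed by simulation. Unobserved communities can substantially increase their error [Fel26b]. Bickel, Nair and Wang [BNW92] developed asymptotic theory for successive sampling, which corresponds to a network without communities. Vo [Vo20] derived a fluid limit for chain referral on a blockmodel. Corrections for the third source of error use participants' reports about their contacts [Lu13, BG20]. We know of no earlier root-$n$ guarantee that allows both unobserved communities and a non-vanishing sampling fraction.

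This paper gives one guarantee that covers all three sources of error. We assume a bounded-degree random network with boundedly many hidden communities. Recruitment is supercritical, mixing, proceeds in waves, and depends only on reported traits. The estimator finds the population and the hidden history that best fit the observed waves in a weighted least squares sense, and it reports the prevalence in that population. Theorem 3.1 shows that its mean squared error is $O(n^{-1})$ at every sampling fraction that the study reaches. This holds below, at and above the critical threshold.

**A simple motivating example.** Suppose that half of a population is HIV-negative with three contacts each, and half is HIV-positive with twelve contacts each. Ties are formed at random, and every eligible contact is referred. At the end of a wave, a person with $d$ contacts has been missed with probability about $x^d$, for some $x$ (compare [Gil11]). If half of the population has enrolled, then $x^3+x^{12}=1$. The sample then contains 28% of the negative people and 72% of the positive people. The Volz–Heckathorn estimator [VH08] returns 40% instead of 50%, however large $n$ is. GLS returns the same answer, because the observations in a one-block Markov model are independent.

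Now divide the population into two weakly connected neighborhoods with different prevalences, and suppose that neighborhood is not recorded. The early waves are biased toward the neighborhood of the seed, and the late waves are biased by depletion. The two biases interact, because the seed's neighborhood is depleted first. The difficulty is to remove both to within $n^{-1/2}$ without knowing the size of either.

## 2 Preliminaries

Fix integers $K\ge1$ and $D\ge3$ and a number $\eta\in(0,1)$. Throughout, $C$ denotes a positive constant that depends only on $(K,D,\eta)$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm.

**The social network.** Person $i\in\{1,\dots,N\}$ has an outcome $y(i)\in\{0,1\}$ and has $\deg(i)\in\{2,\dots,D\}$ stubs, or half-edges. The quantity to estimate is
$$\mu=\frac1N\sum_{i=1}^N y(i).$$
Each stub has a *class* $c$ in a set $\mathcal C$ of at most $K$ classes, which carries an involution $c\mapsto\bar c$. The stubs of class $c$ are matched uniformly at random to those of class $\bar c$, independently over the pairs $\{c,\bar c\}$. We assume that the numbers of stubs allow this, and we keep loops and multiple edges. This is the colored configuration model of [BC15].

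The *profile* of a person is $a=(y,(d_c)_{c\in\mathcal C})$, where $d_c$ is her number of stubs of class $c$. Profiles are nonrandom. Let $p_a$ be the proportion of people with profile $a$, and put
$$\bar d_c=\sum_a p_a d_c(a)=\bar d_{\bar c},\qquad \bar d=\sum_c\bar d_c .$$
In the main example, people belong to blocks. A stub of class $(u,v)$ leads from block $u$ to block $v$, and $\overline{(u,v)}=(v,u)$. This is a fixed-degree version of the degree corrected stochastic blockmodel, close to the model of [Fel19].

Classes are not observed. Each class has a *color* $o(c)\in\{1,\dots,K\}$, which is the part that participants can report, such as the gender of the contact. The *label* of a person consists of her outcome and her number of stubs of each color. With one color, the label is the usual pair of outcome and degree.

**The referral process.** Wave $0$ is a nonrandom set of seeds. A stub of a member of wave $k$ is *eligible* if it leads to a person outside waves $0,\dots,k$. Each member of wave $k$ independently draws a vector giving a number of coupons for each color. The distribution of this vector depends only on her label and on her numbers of eligible stubs of each color. We call this family of distributions the *rule* $R$. She sends the coupons along distinct eligible stubs of the corresponding colors, chosen uniformly.

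Wave $k+1$ consists of everyone who receives a coupon. A person who receives several uses one of them, chosen uniformly. The rule allows the number of referrals to depend on outcome and degree. With several colors, it also allows preferential recruitment.

Let $Z_k$ be the size of wave $k$, and let $S_k=Z_0+\dots+Z_k$. Note that $S_{k+1}\le(D+1)S_k$. The study has a target size $n>1/\eta$, which it reaches on the event
$$\mathcal R_n=\{S_k\ge n\text{ for some }k\}.$$
On this event, we use the complete waves $0,\dots,h$, where $h=\max\{k:S_k<n\}$. In the proofs, we imagine that the process continues after the study has stopped.

**The data.** The *record* $\gamma$ of a participant consists of her label and the colors of the two stubs of the tie through which she enrolled. Write $o(\gamma)$ for the color of her recruiter's stub. Her *lineage* is the list $(\gamma_1,\dots,\gamma_s)$ of the records of her $s-1$ nearest ancestors, oldest first, followed by her own. Here $s=2K$. Seeds and missing ancestors have a blank record. Let $Y_k$ be the vector that counts the lineages in wave $k$. The estimator uses only $Y_0,\dots,Y_h$.

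**Assumptions.** In an infinite population, a coupon sent along a stub of class $c$ reaches profile $a$ with probability $p_ad_{\bar c}(a)/\bar d_c$. Let $\gamma(c,a)$ be the resulting record. Define $\mathcal C\times\mathcal C$ matrices
$$Q_\gamma(c,c')=\sum_{a:\,\gamma(c,a)=\gamma}\frac{p_a d_{\bar c}(a)}{\bar d_c}\cdot\frac{d_{c'}(a)-\mathbf 1\{c'=\bar c\}}{\deg(a)-1},\qquad Q=\sum_\gamma Q_\gamma .$$
The stochastic matrix $Q$ describes the classes along a non-backtracking walk. Summing over $c$ shows that $(\bar d_c/\bar d)_c$ is stationary for $Q$.

Consider a participant with record $\gamma$ whose other $\deg-1$ stubs are all eligible. Let $m(\gamma,o)$ be $\deg-1$ times the probability that a given one of these stubs, of color $o$, carries a coupon. If there is no such stub, put $m(\gamma,o)=1$. Define
$$M_\gamma(c,c')=Q_\gamma(c,c')\,m(\gamma,o(c')),\qquad M=\sum_\gamma M_\gamma .$$
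The spectral radius $\rho$ of $M$ is the growth rate of the referral tree.

**Definition 1.** A *study* consists of a population, a rule and a set of seeds. It is *admissible* if the following hold.

1. Every $\bar d_c$, and every entry of $Q^{K^2}$, is at least $\eta$.
2. Under $R$, every eligible stub carries a coupon with probability at least $\eta$.
3. $\rho\ge1+\eta$.
4. There are between $1$ and $1/\eta$ seeds.

Write $\theta=(p,R)$, with the classes, involution and colors understood. Let $\Theta$ be the set of all $\theta$ that satisfy $\bar d_c=\bar d_{\bar c}$ and conditions 1–3. It is a finite union of compact sets.

If every participant sends $m$ coupons uniformly at random and all degrees exceed $m$, then $M=mQ$. The critical threshold is then $m|\lambda_2(Q)|^2=1$. In general, it is crossed when a second eigenvalue of $M$ has modulus $\sqrt\rho$. Definition 1 allows either side of the threshold.

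## 3 Nonlinear GLS for RDS

At the start of wave $k$, reveal every edge that has an endpoint in an earlier wave. Call the remaining stubs *free*. They belong to members of wave $k$, whom we call *active*, or to unsampled people. Given the past, the free stubs are uniformly matched. Every eligible stub is free.

The *state* of an unsampled person is her profile together with her number of free stubs of each class. The state of an active person also includes her lineage. Let $X_k$ count the people in each state, so that $(X_k)$ is a Markov chain. We observe only $Y_k=\mathsf LX_k$, where the linear map $\mathsf L$ sums the active coordinates by lineage.

Given a vector of counts $X$, perform the following *independent experiment* for each unsampled person $i$.

1. Each free stub of $i$ independently draws a partner, uniformly from all free stubs of the opposite class.
2. Each time an active person is hit, make a new copy of her. In the copy, the stub that was hit is eligible. Her other free stubs draw partners in the same way, and are eligible if they hit unsampled people.
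3. The copies send coupons according to $R$. This determines the next state of $i$.

Let $F_\theta(X)$ be the sum over $i$ of the distributions of these next states. It is an explicit rational function of $X$ and $R$, and it is homogeneous of degree one in $X$. Its denominators are products of the numbers of free stubs in the various classes.

**Definition 2.** An *explanation* of the data is an admissible study, with parameter $\theta'$ and size $N'\ge n$, together with a history $X'_0,\dots,X'_h$. The history must have positive probability in that study and satisfy $\mathsf LX_k'=Y_k$ for all $k\le h$. The *criterion* of the explanation is
$$J=\sum_{k=0}^{h-1}\frac{|X'_{k+1}-F_{\theta'}(X'_k)|^2}{S_k\,\big(2+\log(n/S_k)\big)^2}.\tag{1}$$
The *nonlinear GLS estimator* $\hat\mu$ is the prevalence in any explanation whose criterion is within $1$ of the infimum.

While the sample grows geometrically, the variance of the $k$th residual is at most of order $S_k$. So (1) uses inverse-variance weights, with a logarithmic factor that keeps the sum bounded. The estimator depends on the model only through $(K,D,\eta)$.

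### 3.1 Main result

**Theorem 3.1 (Main result).** *There is a constant $C=C(K,D,\eta)$ such that, for every admissible study and every $n$ with $1/\eta<n\le N$,*
$$\mathbb E\big[(\hat\mu-\mu)^2\,\mathbf 1_{\mathcal R_n}\big]\le\frac Cn .$$

The expectation is over the network and the referrals. The seeds may all lie in one community. The theorem includes degenerate parameters at which different communities cannot be told apart, and it holds uniformly near them.

The next result shows that $\mathcal R_n$ is not rare and that the rate cannot be improved. It also gives a confidence interval, and it removes the need to know $(K,D,\eta)$.

**Theorem 3.2.** *There is a constant $C=C(K,D,\eta)$ such that the following hold for $1/\eta<n\le N$.*

*(i) If $n\le N/C$, then $\mathbb P(\mathcal R_n)\ge1/C$ in every admissible study.*

*(ii) If $n\le N/C$ and $N$ is even, then every estimator $\tilde\mu$ based on $n$ participants has $\mathbb E[(\tilde\mu-\mu)^2\mathbf 1_{\mathcal R_n}]\ge1/(Cn)$ in some admissible study of size $N$.*

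*(iii) For $\alpha\in(0,1)$, let $I_\alpha$ be the convex hull of the prevalences in all explanations with $J\le3K^2(D+1)^8/\alpha$. In every admissible study, $\mathbb P(\mathcal R_n,\ \mu\notin I_\alpha)\le\alpha$. On $\mathcal R_n$, outside an event of probability at most $C\exp(-n^{1/20}/C)$, the length of $I_\alpha$ is at most $C_\alpha/\sqrt n$. Here $C_\alpha$ depends only on $(K,D,\eta,\alpha)$.*

*(iv) There exists a single estimator $\tilde\mu$ such that, for every $(K,D,\eta)$, the variables $\sqrt n(\tilde\mu-\mu)\mathbf 1_{\mathcal R_n}$ are tight, uniformly over $n$ and over admissible studies.*

Both theorems are proved in Appendix A from the three propositions of the next section.

## 4 Using the waves to estimate the equilibrium of the referral process

Since $\eta Q\le M\le DQ$ entrywise, $M$ is primitive. Let $\nu$ be the probability vector with $\nu M=\rho\nu$. Define
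$$q(\gamma_1,\dots,\gamma_s)=\rho^{1-s}\,\nu M_{\gamma_1}\cdots M_{\gamma_{s-1}}Q_{\gamma_s}\mathbf 1,\tag{2}$$
and give mass zero to lineages that contain a blank. This probability vector is the distribution of lineages after infinitely many waves in an infinite population. It is free of seed bias and of depletion.

The first proposition says that the truth is a good explanation. For the true process, put $\varepsilon_{k+1}=X_{k+1}-F_\theta(X_k)$ and
$$J_0=\sum_{k:\,S_k<n}\frac{|\varepsilon_{k+1}|^2}{S_k(2+\log(n/S_k))^2},\qquad T=\min\{k:S_k\ge n^{1/20}\}.$$
On $\mathcal R_n$, the true explanation has criterion at most $J_0$.

**Proposition 4.1.** *There is $\eta_0=\eta_0(K,D,\eta)>0$ such that, in every admissible study with $N\ge n$,*
$$\mathbb EJ_0\le3K^2(D+1)^8,\qquad \mathbb EJ_0^{40}\le C,\qquad \mathbb P(T<\infty,\ Z_T<\eta_0S_T)\le C e^{-n^{1/20}/C}.$$

Call the data *regular* if $Z_T\ge\eta_0S_T$. The second proposition is the main step, and it is deterministic.

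**Proposition 4.2.** *Let $1\le\Lambda\le n^{1/40}$. If two explanations of the same regular data both have criterion at most $\Lambda$, then their parameters satisfy*
$$|q(\theta)-q(\theta')|\le C\Lambda/\sqrt n .$$

The third proposition removes the effect of the rule.

**Proposition 4.3.** *For all $\theta,\theta'\in\Theta$, we have $|\mu(\theta)-\mu(\theta')|\le C|q(\theta)-q(\theta')|$.*

Here is the idea behind Proposition 4.2. In an infinite population, the expected wave counts are essentially sums of geometric sequences, one for each eigenvalue of $M$. A finite linear filter cancels all but the leading sequence. This is the Vandermonde argument of [RR18]. Without replacement, the dynamics are nonlinear, and all products of eigenvalues appear as well. If $n/N$ stays bounded below, then the number of terms that exceed the sampling noise can grow without bound.

Two observations resolve this. First, an eigenvalue contributes more than the noise only if its modulus exceeds $\sqrt\rho$. A product of two such eigenvalues exceeds $\rho$ in modulus, so it cannot be mistaken for the leading term. Hence $q$ can be recovered as a limit, by following the fitted dynamics backward in time.

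Second, although this limit involves ever earlier and noisier waves, it converges uniformly in the complexified parameters. Ideals of holomorphic germs are closed under such limits. So $q(\theta)-q(\theta')$ is a *finite* combination, with bounded coefficients, of the differences between the two fits on waves of size comparable to $n$. The use of ideals to reduce infinitely many analytic conditions to finitely many goes back to Bautin's work on limit cycles [Bau52].

## 5 Summary

Under the model of Section 2, prevalence can be estimated at the root-$n$ rate from a single RDS sample drawn without replacement. Hidden bottlenecks, biased seeds, depletion of a population of unknown size, and recruitment that depends on reported traits together cost at most a constant factor.

The model has real restrictions. The network has bounded degrees, few short cycles and no people of degree one. Waves are synchronous, labels are reported correctly, and the rule does not depend on hidden traits. The constant in Theorem 3.1 comes from compactness and from an ideal membership argument, so the proof gives no bound for a particular sample size. Minimizing (1) is a large nonconvex problem, and we report no simulations. An explicit constant and a practical algorithm remain open.

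## Appendix A: Technical results

### A.1 One wave

Let $\mathcal F_k$ be the information revealed by the start of wave $k$. Let $Z_k^*\le Z_k$ be the number of active people who have a free stub.

**Lemma A.1.** *(a) We have $|\mathbb E[X_{k+1}\mid\mathcal F_k]-F_\theta(X_k)|\le2K(D+1)^4$.*

*(b) Given $\mathcal F_k$, the vector $X_{k+1}-\mathbb E[X_{k+1}\mid\mathcal F_k]$ is a sum of at most $(D+1)Z_k^*$ martingale differences, each of norm at most $8(D+1)$.*

*Proof.* (a) Let $n_c=n_{\bar c}$ be the number of free stubs of class $c$. The independent experiment for person $i$ makes at most $D^2$ draws. Call a draw *bad* if it hits $i$ or a person hit by an earlier draw of that experiment.

Reveal the true partners of the same stubs in the same order. Each true partner is uniform among the available stubs of its class. Every unavailable free stub belongs to $i$ or to a person already hit. We can therefore couple the two procedures so that they agree until the first bad draw. If no draw is bad, then the people hit are distinct, and the next state of $i$ can be taken to be the same in both.

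A draw made by a stub of class $c$ is bad with conditional probability at most $D(D^2+1)/n_c$. Over all $i$ together, at most $n_c$ such draws are made in step 1. Also over all $i$ together, each free stub is hit in step 1 at most once in expectation. So each active person is copied at most $D$ times in expectation, and stubs of class $c$ make at most $Dn_c$ draws in step 2 in expectation.

The expected total number of bad draws is therefore at most $KD(D+1)(D^2+1)\le K(D+1)^4$. Each failed coupling contributes at most $2$ to the difference in (a).

(b) Give each of the $Z_k^*$ people an independent *mark* with three parts. A uniform variable determines her coupon counts, a random ordering of her stubs determines where the coupons go, and a random priority for each stub determines which coupon a recipient uses. Then $X_{k+1}$ is a function of the marks and of the partners of at most $DZ_k^*$ stubs.

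Changing one mark changes the next state of at most $D$ people. Switching the endpoints of two edges affects only the owners of the four stubs and their neighbors, that is, at most $4(D+1)$ people.

Now expose the partners one at a time, and then the marks. For two possible values of the next partner, a single switching gives a bijection between the completions of the matching, as in [Wor99]. Hence the Doob martingale has increments of norm at most $8(D+1)$. ∎

### A.2 Linearization

Identify $p$ with the vector of state proportions in which everyone is unsampled and every stub is free. Put
$$x_k=X_k-Np,\qquad \Phi_\theta(x)=F_\theta(p+x)-p,\qquad A=A_\theta=\nabla\Phi_\theta(0).$$
Then $\Phi_\theta(0)=0$ and $\mathsf Lx_k=Y_k$. By homogeneity,
$$x_{k+1}=N\Phi_\theta(x_k/N)+\varepsilon_{k+1}.\tag{3}$$
At $x=0$, the denominators of $\Phi_\theta$ are products of the numbers $\bar d_c\ge\eta$. So $\Phi_\theta(x)$ is holomorphic in $(p,R,x)$ on a complex neighborhood of $\Theta\times\{0\}$. The identity $\Phi_\theta(0)=0$ holds on that neighborhood too, since with nobody active every draw hits an unsampled person.

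**Lemma A.2.** *For $\theta\in\Theta$, the number $\rho$ is an algebraically simple eigenvalue of $A$, and all other eigenvalues have smaller modulus. Its right and left eigenvectors can be normalized so that $\mathsf Lv=q$ and $\ell v=1$. Along every history of positive probability, $V_k=\ell x_k$ satisfies*
$$Z_k^*/C\le V_k\le CZ_k^*,\qquad Z_{k+1}\le CV_k,\qquad |x_k|\le CS_k,\tag{4}$$
$$|V_{k+1}-\rho V_k|\le CV_kS_k/N+C|\varepsilon_{k+1}|\quad\text{if }S_k\le N/C.\tag{5}$$
*Moreover,*
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\ge(\rho-CS_k^2/N)V_k.\tag{6}$$

*Proof.* Let $x^*$ denote the coordinates of $x$ that count active people with a free stub. If $x^*=0$, then $\Phi_\theta$ leaves the unsampled coordinates unchanged and sets the active coordinates to zero. So $A$ is block triangular, and its block on the unsampled coordinates is the identity.

Now expand $F_\theta$ to first order in the active coordinates. The active block of $A$ is the mean operator of the following branching process. All free stubs are eligible, and a stub of class $c$ leads to a new person of profile $a$, whose other stubs are free, with probability $p_ad_{\bar c}(a)/\bar d_c$.

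In this process, let $U(b,c)$ be the mean number of coupons of class $c$ sent by a person in state $b$. Let $\tilde U(c,b')$ be the mean number of people in state $b'$ in the $s$th generation started by one coupon of class $c$. For $k\ge s$, the mean matrix over $k$ generations is $UM^{k-s}\tilde U$.

Let $\nu^*>0$ be the right Perron vector of $M$, with $\nu\nu^*=1$. After division by $\rho^k$, the mean matrix converges to the nonzero rank-one matrix $\rho^{-s}(U\nu^*)(\nu\tilde U)$. Since $\rho>1$, this proves the spectral claims. The active part of $v$ is proportional to $\nu\tilde U$, whose lineage marginal is proportional to (2). The vector $\ell$ is proportional to $U\nu^*$ on active states and is zero on unsampled states.

By condition 2 and compactness of $\Theta$, the entries of $\ell$ lie in $[1/C,C]$ on active states with a free stub, and they vanish elsewhere. Also $Z_{k+1}\le DZ_k^*$, and at most $(D+1)S_k$ people are sampled or have a revealed stub. This proves (4).

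The function $\ell\Phi_\theta(x)-\rho\ell x$ vanishes when $x^*=0$, and its derivative vanishes at the origin. It is therefore bounded by $C|x^*||x|$ near the origin. Together with (3) and (4), this gives (5).

For (6), let each free stub of wave $k$ independently draw a partner from all stubs of the opposite class in the whole population. Except with probability $CS_k^2/N$, the draws hit distinct unsampled people who have no revealed stub. Coupling as in Lemma A.1(a), we see that wave $k+1$ then equals one generation of the branching process. In that process, $V_{k+1}$ has mean $\rho V_k$ and is at most $CV_k$. This proves (6). ∎

### A.3 Proof of Proposition 4.1

If $Z_k=0$, then $\varepsilon_{k+1}=0$. Otherwise, Lemma A.1 and the Azuma–Hoeffding inequality give
$$\mathbb E[|\varepsilon_{k+1}|^2\mid\mathcal F_k]\le4K^2(D+1)^8+64(D+1)^3Z_k\le6K^2(D+1)^8Z_k$$
and $\mathbb E[|\varepsilon_{k+1}|^{80}\mid\mathcal F_k]\le CZ_k^{40}$. The weights
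$$w_k=\frac{Z_k\mathbf 1\{S_k<n\}}{S_k(2+\log(n/S_k))^2}$$
are $\mathcal F_k$-measurable. Because $x(2+\log(n/x))^2$ is increasing on $(0,n]$,
$$\sum_kw_k\le\int_0^n\frac{dx}{x(2+\log(n/x))^2}=\frac12 .$$
Since $J_0=\sum_kw_k|\varepsilon_{k+1}|^2/Z_k$, the first bound follows. Jensen's inequality gives $J_0^{40}\le\sum_kw_k(|\varepsilon_{k+1}|^2/Z_k)^{40}$, which proves the second bound.

For the third bound we may take $n$ large. For $k<T$, inequality (6) gives $\mathbb E[V_{k+1}\mid\mathcal F_k]\ge(1+\eta/2)V_k$. By Lemma A.1(b) and (4), $V_{k+1}$ is conditionally sub-Gaussian with variance proxy $CV_k$. So, for a small constant $\lambda>0$,
$$\mathbb E[e^{-\lambda V_{k+1}}\mid\mathcal F_k]\le e^{-\lambda(1+\eta/4)V_k}\quad\text{on }\{k<T\}.\tag{7}$$
Hence
$$\mathcal M_k=\exp\Big(-\lambda V_k+\frac{\lambda\eta}4\sum_{j<k}V_j\Big),$$
stopped at $T$, is a supermartingale. By Fatou's lemma, $\mathbb E[\mathcal M_T\mathbf 1\{T<\infty\}]\le1$.

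By (4), we have $\sum_{j<T}V_j\ge(S_T-S_0)/C$ and $V_T\le CZ_T$. If $\eta_0$ is small enough, then $Z_T<\eta_0S_T$ forces $\mathcal M_T\ge\exp(n^{1/20}/C)$. Markov's inequality completes the proof. ∎

### A.4 Geometric growth

**Lemma A.3.** *There are constants $\kappa_0\in(0,1/(D+1))$ and $n_0$ with the following property. Let $n_0\le n\le N$ and $1\le\Lambda\le n^{1/40}$. Consider a history of positive probability in an admissible study, with $T<\infty$ and $Z_T\ge\eta_0S_T$. Suppose that*
$$|\varepsilon_{k+1}|\le\sqrt{\Lambda S_k}\,(2+\log(n/S_k))\quad\text{whenever }S_k\le\kappa_0n.\tag{8}$$
*Then $S_k$ eventually exceeds $\kappa_0n$. For $T-1\le k\le k'$ with $S_{k'}\le\kappa_0n$,*
$$Z_k\ge S_k/C,\qquad \rho^{k'-k}/C\le S_{k'}/S_k\le C\rho^{k'-k}.\tag{9}$$

*Proof.* By (4), $V_{T-1}\ge Z_T/C\ge\eta_0S_{T-1}/C$. Choose a constant $\eta_1>0$ so small that $V_{T-1}\ge\eta_1S_{T-1}$, and so small that (4) implies $\eta_1Z_{k+1}\le\eta V_k/2$ for all $k$.

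Suppose that $k\ge T-1$, $S_k\le\kappa_0n$ and $V_k\ge\eta_1S_k$. By (5) and (8),
$$|V_{k+1}/V_k-\rho|\le CS_k/n+C\sqrt{\Lambda/S_k}\,\log n.\tag{10}$$
Since $S_k\ge n^{1/20}/(D+1)$, the right side is at most $\eta/2$ when $\kappa_0$ is small and $n_0$ is large. Then
$$V_{k+1}\ge(1+\eta/2)V_k\ge\eta_1S_k+\eta_1Z_{k+1}=\eta_1S_{k+1}.$$
By induction, $\eta_1S_k\le V_k\le CZ_k$, and $V_k$ grows geometrically, until $S_k$ exceeds $\kappa_0n$. It follows that the right sides of (10) have a bounded sum over these $k$. Multiplying the ratios $V_{k+1}/V_k$ gives (9). ∎

### A.5 A holomorphic family of backward orbits

Fix $\theta_*\in\Theta$, with associated $A_*$, $\rho_*$ and $v_*$. Fix radii that are not moduli of eigenvalues of $A_*$ and that satisfy
$$1<r_1<r_2<\rho_*<r_1r_2 .\tag{11}$$
Fix also a number $C_1$. Constants denoted by $C_*$ may depend on these choices.

Because $\rho_*$ is simple, $\rho$, $v$, $\ell$ and $q=\mathsf Lv$ extend holomorphically to complex $\theta$ near $\theta_*$, with $\mathbf 1^{\mathsf T}q=1$ and $\ell v=1$. Define
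$$B(\xi)=B_{\theta,t}(\xi)=\Phi_\theta(t\xi)/t-A_\theta\xi .$$
This function is holomorphic across $t=0$, where it vanishes. On any fixed ball in $\xi$, for small $|t|$,
$$|B(\xi)|\le C_*|t||\xi|^2,\qquad\|\nabla B(\xi)\|\le C_*|t||\xi|,\qquad\|\nabla^2B(\xi)\|\le C_*|t|.\tag{12}$$
Sequences are now indexed backward in time, and we write $\|u\|_r=\sup_jr^j|u_j|$.

We use the Lyapunov–Perron method in weighted sequence spaces, as in [Irw80]. Suppose that $r$ is not the modulus of an eigenvalue of $A_*$. Let $\Pi$ be the spectral projection of $A=A_\theta$ onto the eigenvalues of modulus greater than $r$. Given a vector $\mathbf a$ and a sequence $(g_j)_{j\ge1}$ with $\|g\|_r<\infty$, consider the equations
$$u_{j-1}=Au_j+g_j\quad(j\ge1),\qquad\Pi u_0=\Pi\mathbf a,\qquad\|u\|_r<\infty .$$
Solving separately on the range and the kernel of $\Pi$ shows that the unique solution is $u=\mathcal S_r(\mathbf a,g)$, where
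$$u_j=A^{-j}\Pi\mathbf a-\sum_{i=1}^jA^{i-j-1}\Pi g_i+\sum_{i>j}A^{i-j-1}(I-\Pi)g_i .\tag{13}$$
Negative powers of $A$ are taken on the range of $\Pi$. The series converge geometrically, uniformly for $\theta$ near $\theta_*$. So $\mathcal S_r$ is holomorphic in $\theta$, and
$$\|\mathcal S_r(\mathbf a,g)\|_r\le C_*(|\mathbf a|+\|g\|_r).\tag{14}$$

The next lemma treats the eigenvalues above $r_2$ exactly, and those between $r_1$ and $r_2$ to first order. This is what allows eigenvalues on the critical circle $|z|=\sqrt\rho$.

**Lemma A.4.** *There are holomorphic functions $\zeta_j(\omega)$, $j\ge0$, of $\omega=(\theta,t,\mathbf a,\mathbf b)$, defined on a common neighborhood of $\omega_*=(\theta_*,0,v_*,0)$, with the following properties.*

*(a) We have $\zeta_j(\omega_*)=\rho_*^{-j}v_*$. Throughout the neighborhood, $|\zeta_{j-1}-A\zeta_j|\le C_*(r_1r_2)^{-j}$.*

*(b) Let $\xi$ be a finitely supported sequence with $\sup_j|\xi_j|\le C_1$, and put $e_j=\xi_{j-1}-A\xi_j-B(\xi_j)$. Suppose that $(\theta,t,\xi_0)$ is close enough to $(\theta_*,0,v_*)$ and that $\|e\|_{r_2}$ is small enough. Then there is $\mathbf b$ with $|\mathbf b|\le C_*\|e\|_{r_2}$ and*
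$$\sup_j|\xi_j-\zeta_j(\theta,t,\xi_0,\mathbf b)|\le C_*\big(\|e\|_{r_1}+\|e\|_{r_2}^2\big).$$

*Proof.* Apply $B$ and $\nabla B$ to sequences term by term. Define $u$, and then $\dot u$, by
$$u=\mathcal S_{r_2}(\mathbf a,B(u)),\qquad\dot u=\mathcal S_{r_1}(\mathbf b,\nabla B(u)\dot u).$$
Take a large fixed ball for the norm $\|\cdot\|_{r_2}$, of radius at least $C_1$. By (12) and (14), for small $|t|$ the first equation is a contraction on this ball. The second is then an affine contraction for $\|\cdot\|_{r_1}$. The Picard iterates are holomorphic in $\omega$ and converge uniformly. So every $u_j$ and $\dot u_j$ is holomorphic, and $\|u\|_{r_2}+\|\dot u\|_{r_1}\le C_*$.

Put $\zeta=u+\dot u$. Then
$$\zeta_{j-1}-A\zeta_j=B(u_j)+\nabla B(u_j)\dot u_j,$$
which is $O((r_1r_2)^{-j})$ by (12). At $\omega_*$, formula (13) gives $u_j=\rho_*^{-j}v_*$ and $\dot u=0$. This proves (a).

For (b), take $\mathbf a=\xi_0$ and put $\Delta=\xi-u$. By uniqueness,
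$$\Delta=\mathcal S_{r_2}(0,B(\xi)-B(u)+e).$$
For small $|t|$, (12) and (14) give $\|\Delta\|_{r_2}\le C_*\|e\|_{r_2}$. Take $\mathbf b=\Delta_0$.

Write $B(\xi_j)-B(u_j)=\nabla B(u_j)\Delta_j+g_j$, where $|g_j|\le C_*|\Delta_j|^2$. Since $r_1<r_2^2$, we have $\|g\|_{r_1}\le C_*\|e\|_{r_2}^2$. By uniqueness again,
$$\Delta-\dot u=\mathcal S_{r_1}\big(0,\nabla B(u)(\Delta-\dot u)+e+g\big).$$
For small $|t|$, this gives $\|\Delta-\dot u\|_{r_1}\le C_*(\|e\|_{r_1}+\|g\|_{r_1})$. Since $\Delta-\dot u=\xi-\zeta$, part (b) follows. ∎

### A.6 Finitely many waves determine the equilibrium

We use the classical fact that ideals of holomorphic germs are closed [Hör90, Section 6.3].

**Fact.** *Let $\mathcal I$ be an ideal in the ring of holomorphic germs at a point of $\mathbb C^d$. Suppose that holomorphic functions $f_j$ converge uniformly to $f$ on a fixed neighborhood of that point. If the germ of every $f_j$ lies in $\mathcal I$, then so does the germ of $f$.*

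To recall why, let $\mathfrak m$ be the maximal ideal. Membership in $\mathcal I+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients, so it passes to the limit. The ring is local and Noetherian. Krull's intersection theorem [AM69, Chapter 10] then gives $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$.

Now take $\theta_*,\theta_*'\in\Theta$ with the same growth rate $\rho_*$. They may have different sets of classes, but $\mathsf L$ takes values in the same space for both. Choose $r_1,r_2$ as in (11) for both parameters at once. Let $\zeta$ and $\zeta'$ be the two families given by Lemma A.4.

**Lemma A.5.** *There are an integer $j_1$, a constant $C_*$ and a neighborhood of $(\omega_*,\omega_*')$ on which*
$$|q(\theta)-q(\theta')|\le C_*\max_{j\le j_1}|\mathsf L\zeta_j(\omega)-\mathsf L\zeta_j'(\omega')|.$$

*Proof.* Put $\tau=r_1r_2$. Work on a neighborhood on which $|\rho|$ and $|\rho'|$ are bounded by a number smaller than $\tau$. All error terms below are uniform on this neighborhood.

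By Lemma A.4(a), consecutive terms of the sequence $\rho^j\ell\zeta_j$ differ by $O(|\rho|^j\tau^{-j})$. The sequence therefore converges uniformly to a holomorphic function $W$ with $W(\omega_*)=1$, and
$$\ell\zeta_j=W\rho^{-j}+O(\tau^{-j}).$$
Define $W'$ in the same way. Consider the polynomial
$$\chi(z)=\frac{\det(zI-A)}{z-\rho}\cdot\frac{\det(zI-A')}{z-\rho'}=\sum_{i=0}^d\chi_iz^i .$$
Its coefficients are holomorphic in $(\theta,\theta')$. By the Cayley–Hamilton theorem, $\chi(A)=\chi(\rho)v\ell$ and $\chi(A')=\chi(\rho')v'\ell'$. At the base point, $\rho_*$ is a simple eigenvalue of both matrices, so $\chi(\rho)\ne0$ there. Shrink the neighborhood so that $\chi(\rho)W$ is bounded away from zero.

Put $G_j=\mathsf L\zeta_j-\mathsf L\zeta_j'$. For $i\le d\le j$, Lemma A.4(a) gives $\zeta_{j-i}=A^i\zeta_j+O(\tau^{-j})$, and the same holds for $\zeta'$. Hence
$$\sum_{i=0}^d\chi_iG_{j-i}=\chi(\rho)W\rho^{-j}q-\chi(\rho')W'(\rho')^{-j}q'+O(\tau^{-j}).$$
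The matrix $I-q'\mathbf 1^{\mathsf T}$ sends $q'$ to $0$ and sends $q$ to $q-q'$. Therefore, uniformly on the neighborhood,
$$q-q'=\lim_{j\to\infty}\frac{\rho^j}{\chi(\rho)W}\,(I-q'\mathbf 1^{\mathsf T})\sum_{i=0}^d\chi_iG_{j-i}.\tag{15}$$

Let $\mathcal I$ be the ideal of germs at $(\omega_*,\omega_*')$ generated by all coordinates of all the $G_j$. For each $j$, the coordinates of the expression under the limit in (15) lie in $\mathcal I$. By the Fact, so do the coordinates of $q-q'$. Each of these is thus a finite combination of coordinates of the $G_j$, with holomorphic coefficients. These finitely many coefficients are bounded on a smaller neighborhood, which proves the lemma. ∎

### A.7 Proof of Proposition 4.2

Suppose that the proposition fails. Then there is a sequence of regular data sets and pairs of explanations along which
$$\sqrt n\,|q(\theta)-q(\theta')|/\Lambda\to\infty.\tag{16}$$
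Since $|q-q'|\le2$, we have $n\to\infty$. Pass to a subsequence on which the classes, involutions and colors are constant, and on which $\theta\to\theta_*$ and $\theta'\to\theta_*'$ in $\Theta$.

Both histories satisfy (8), because $S_k\le\kappa_0n$ implies $k\le h-1$. They also have the same $Z_k$, $S_k$ and $T$. For $\kappa\in(0,\kappa_0]$, put
$$H=\max\{k:S_k\le\kappa n\},\qquad j_0=H-T+1 .$$
Then $\kappa n/(D+1)\le S_H\le\kappa n$, and $S_{T-1}$ is of order $n^{1/20}$. By (9), both $\rho^{j_0}$ and $(\rho')^{j_0}$ are within a constant factor of $\kappa n^{0.95}$. Since $\rho\le D$, we have $j_0\to\infty$. It follows that $\rho_*=\rho_*'$.

Choose
$$r_1\in(\rho_*^{0.41},\rho_*^{0.44}),\qquad r_2\in(\rho_*^{0.6},\rho_*^{0.65}),$$
avoiding the moduli of the eigenvalues of $A_*$ and $A_*'$. Then (11) holds. Choose also $r_3\in(r_2,\rho_*)$ larger than the moduli of all eigenvalues of these two matrices other than $\rho_*$.

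We rescale the first history, and we treat the second in the same way. Put $t=Z_H/N\le\kappa$ and
$$\xi_j=x_{H-j}/Z_H\quad(0\le j\le j_0),\qquad\xi_j=0\quad(j>j_0).$$
By (4) and (9), $|\xi_j|\le C_1\rho^{-j}$ for a constant $C_1$ that does not depend on $\kappa$. Use this $C_1$ in Lemmas A.4 and A.5. The neighborhoods in those lemmas then do not depend on $\kappa$.

By (3), the residuals $e_j=\xi_{j-1}-A\xi_j-B(\xi_j)$ equal $\varepsilon_{H-j+1}/Z_H$ for $j\le j_0$. Also $e_{j_0+1}=\xi_{j_0}$, and all later residuals vanish. From (8) and (9),
$$|e_j|\le C_\kappa\sqrt{\Lambda/n}\;j\rho^{-j/2}\quad(1\le j\le j_0),\qquad|e_{j_0+1}|\le C_1\rho^{-j_0},$$
where $C_\kappa$ may depend on $\kappa$. For large $n$ we have $r_1\le\rho^{0.45}$ and $r_2\le\rho^{0.7}$, and $r_3/\rho$ is bounded away from $1$ from below. Since $\rho^{j_0}$ is of order $n^{0.95}$ and $\Lambda\le n^{1/40}$,
$$
\begin{aligned}
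\|e\|_{r_1}&\le C_\kappa\big(\sqrt{\Lambda/n}+n^{-0.55\cdot0.95}\big)\le C_\kappa\sqrt{\Lambda/n},\\
\|e\|_{r_2}&\le C_\kappa\big(\sqrt\Lambda\,n^{-0.3}\log n+n^{-0.3\cdot0.95}\big)\le C_\kappa\sqrt\Lambda\,n^{-1/4},\\
\|e\|_{r_3}&\le C_\kappa\big(\sqrt\Lambda\,n^{-1/40}\log n+(r_3/\rho)^{j_0}\big)\to0 .
\end{aligned}\tag{17}
$$

Next we check that $\xi_0$ is close to $v_*$. We have $\xi=\mathcal S_{r_3}(\xi_0,B(\xi)+e)$, and for this radius $\Pi=v\ell$. By (12), $\|B(\xi)\|_{r_3}\le C_*\kappa$. Formula (13) at $j=0$ then gives
$$|\xi_0-(\ell\xi_0)v|\le C_*\kappa+o(1),$$
with $C_*$ independent of $\kappa$. Since $\mathbf 1^{\mathsf T}\mathsf L\xi_0=1=\mathbf 1^{\mathsf T}\mathsf Lv$ and $v\to v_*$, it follows that $|\xi_0-v_*|\le C_*\kappa+o(1)$.

Now fix $\kappa$ small enough, and let $n$ be large. Lemma A.4(b) applies to both histories. It gives points $\omega$ and $\omega'$, with first coordinates $\theta$ and $\theta'$, that lie in the neighborhood of Lemma A.5. By (17),
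$$\sup_j|\xi_j-\zeta_j(\omega)|+\sup_j|\xi_j'-\zeta_j'(\omega')|=O(\Lambda/\sqrt n).$$
The two histories explain the same data, so $\mathsf L\xi_j=\mathsf L\xi_j'$ for every $j$. Lemma A.5 now gives $|q(\theta)-q(\theta')|=O(\Lambda/\sqrt n)$. This contradicts (16). ∎

### A.8 Proof of Proposition 4.3

We first undo the rule. For a record $\gamma$, let $f(\gamma,o)$ be the fraction of the participant's other $\deg-1$ stubs that have color $o$. It is determined by $\gamma$, and
$$\sum_{c':\,o(c')=o}Q_\gamma(c,c')=f(\gamma,o)\,(Q_\gamma\mathbf 1)(c).$$
For $1\le i<s$, put $b_i(\gamma,o)=q\big(\gamma_i=\gamma,\ o(\gamma_{i+1})=o\big)$. By (2), $q(\gamma_s=\gamma)=\nu Q_\gamma\mathbf 1$ and
$$b_i(\gamma,o)=\rho^{i-s}\sum_{c':\,o(c')=o}(\nu M_\gamma)(c')\,(M^{s-1-i}\mathbf 1)(c').$$
In particular, $b_i\le Cb_{s-1}$. The weights $w(\gamma,o)=\rho/m(\gamma,o)$ are at most $D/\eta$, and they satisfy
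$$w(\gamma,o)\,b_{s-1}(\gamma,o)=f(\gamma,o)\,q(\gamma_s=\gamma).$$
Subtracting the same identity for $\theta'$ gives $|w-w'|\,b_{s-1}\le C|q-q'|$. Hence
$$|w-w'|\,b_i\le C|q-q'|\qquad(1\le i<s).\tag{18}$$

Let $\varphi$ be a function of the label with values in $[0,1]$, and put $\bar\varphi=\sum_\gamma\varphi(\gamma)Q_\gamma\mathbf 1$. For $0\le j<s$, formula (2) gives
$$\beta_j:=\mathbb E_q\Big[\varphi(\gamma_s)\prod_{i=s-j}^{s-1}w\big(\gamma_i,o(\gamma_{i+1})\big)\Big]=\nu Q^j\bar\varphi .$$
Replace the factors $w$ by $w'$ one at a time, using (18), and then replace $q$ by $q'$. This shows that $|\beta_j-\beta_j'|\le C|q-q'|$.

We finish with the argument of [RR18], applied to two chains at once. The polynomial
$$\psi(z)=\frac{\det(zI-Q)\det(zI-Q')}{(z-1)^2}=\sum_j\psi_jz^j$$
has bounded coefficients and degree at most $2K-2<s$. By primitivity and compactness, $|\psi(1)|\ge1/C$. By the Cayley–Hamilton theorem, every row of $\psi(Q)$ is $\psi(1)$ times the stationary distribution of $Q$. Therefore
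$$\frac1{\psi(1)}\sum_j\psi_j\beta_j=\sum_c\frac{\bar d_c}{\bar d}\,\bar\varphi(c)=\frac1{\bar d}\sum_ap_a\deg(a)\varphi(a).$$
The same identity holds for $\theta'$, with the same $\psi$. Taking $\varphi=y/\deg$ and then $\varphi=1/\deg$ gives
$$\Big|\frac\mu{\bar d}-\frac{\mu'}{\bar d'}\Big|+\Big|\frac1{\bar d}-\frac1{\bar d'}\Big|\le C|q-q'|.$$
Since $\bar d$ and $\bar d'$ lie in $[2,D]$, the proposition follows. ∎

### A.9 Proof of Theorem 3.1

On $\mathcal R_n$, both the true explanation and the fitted one have criterion at most $\Lambda=J_0+1$. If the data are regular and $\Lambda\le n^{1/40}$, then Propositions 4.2 and 4.3 give $|\hat\mu-\mu|\le C\Lambda/\sqrt n$. In all other cases, $|\hat\mu-\mu|\le1$. By Proposition 4.1 and Markov's inequality,
$$\mathbb E[(\hat\mu-\mu)^2\mathbf 1_{\mathcal R_n}]\le\frac{C\,\mathbb E\Lambda^2}n+\frac{\mathbb E\Lambda^{40}}n+Ce^{-n^{1/20}/C}\le\frac Cn.\qquad∎$$

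### A.10 Proof of Theorem 3.2

(i) We may assume that $N$ is large. Apply the preceding results with target size $N$. By (7), $e^{-\lambda V_k}$ stopped at $T$ is a supermartingale. On $\{T=\infty\}$ the process dies out, so $V_k=0$ eventually. Hence
$$\mathbb P(T=\infty)\le e^{-\lambda V_0}\le1-1/C .$$
By Proposition 4.1, the hypotheses of Lemma A.3 then hold, with $\Lambda=N^{1/40}$, with probability at least $1/C-o(1)$. On that event, the sample size exceeds $\kappa_0N$.

(ii) Take one class, one seed and all degrees equal to $3$, and let every eligible stub carry a coupon. This study is admissible, with $\rho=2$, and the choice of participants does not depend on the outcomes. As a prior, draw $\pi$ uniformly from $[0,1]$, and let the outcomes be independent Bernoulli($\pi$) variables.

After $n$ observations, the expected posterior variance of $\pi$ is $1/(6(n+2))$. The posterior variance of $\mu$ is at least $(1-n/N)^2$ times that of $\pi$. For $n\le N/2$, the Bayes risk is therefore at least $\mathbb P(\mathcal R_n)/(24(n+2))$. The claim now follows from (i).

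(iii) On $\mathcal R_n$, the interval contains $\mu$ whenever $J_0\le3K^2(D+1)^8/\alpha$. The coverage bound follows from Proposition 4.1 and Markov's inequality. For the length, apply Propositions 4.2 and 4.3 with $\Lambda=3K^2(D+1)^8/\alpha$, and use Proposition 4.1 to bound the probability of irregular data. The finitely many $n$ with $n^{1/40}<\Lambda$ are absorbed into $C_\alpha$.

(iv) We use a version of Lepski's method. For $l\ge3$, let $\hat\mu_l$ and $C_l\ge1$ be the estimator and the constant of Theorem 3.1 for $(K,D,\eta)=(l,l,1/l)$. Set $\hat\mu_l=0$ when it is undefined, and enlarge $C_l$ so that the bound holds for all $n$. These families of admissible studies increase with $l$, and the family for any given $(K,D,\eta)$ is contained in one of them.

Let $I_l$ be the set of points of $[0,1]$ within distance $2^l\sqrt{C_l/n}$ of $\hat\mu_l$. For large $l$, we have $I_l=[0,1]$. So there is a smallest $\hat l$ such that $\bigcap_{i\ge\hat l}I_i\neq\emptyset$. Let $\tilde\mu$ be a point of this intersection.

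Suppose that the study is admissible for $(l,l,1/l)$. By Markov's inequality,
$$\mathbb P\big(\mathcal R_n,\ \mu\notin I_i\text{ for some }i\ge l\big)\le\sum_{i\ge l}4^{-i}.$$
On the rest of $\mathcal R_n$, we have $\hat l\le l$, and both $\mu$ and $\tilde\mu$ lie in $I_l$. Thus $\sqrt n\,|\tilde\mu-\mu|\le2^{l+1}\sqrt{C_l}$ there. Since $l$ can be taken arbitrarily large, this proves tightness. ∎
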